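\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,allcolors=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathrm{E}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the lowest priority waiting time formula for a linear accumulating priority queue with subordinator input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formula of Kella and Ravner for the steady state waiting time of the lowest class in a stable single server queue with linearly accumulating priorities and independent subordinator inputs. The waiting time of each particle of this class that arrives during $(0,h]$ is bounded, path by path, between two first-passage times started at the fixed epochs $0$ and $h$. Both bounds lead to the same elementary integral, and the formula follows by letting $h$ tend to zero.
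\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Consider a unit rate server shared by several classes of work, which arrive according to independent subordinators (non-decreasing L\'evy processes) with total mean rate less than one. Work is made of infinitesimal particles. Under the accumulating priority (AP) regime a waiting particle gains priority at a constant rate set by its class, and the server attends to the particles that have gained the most. Kella and Ravner \cite{KR2017} found the Laplace--Stieltjes transform (LST) of the steady state waiting time of the class with the smallest rate. This note gives a simpler proof of their theorem, under the same assumptions and for any number of classes.

The regime was introduced by Kleinrock \cite{K1964}, who computed mean waiting times by counting the customers that overtake a tagged one. For the M/G/1 queue, the LSTs of all classes were obtained in \cite{STZ2014} through the maximum priority process. Later work with Poisson arrivals treats preemption \cite{FD2017}, a delayed start of accumulation \cite{BS2020,MSC2020}, and a fluid representation of the maximum priority process \cite{BDOST2023}. For general subordinator input the only proof that we know of is the one in \cite{KR2017}.

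That proof has three parts. The first extends PASTA (Poisson Arrivals See Time Averages) to subordinators, in order to find the work in front of an arriving particle. It uses the Poisson random measure of the jumps, a strong law for $L^2$ martingales from \cite{KY2017}, the excess distribution of a subordinator from \cite{K1998}, and regeneration. The second builds the waiting time as the limit of a sequence of stopping times, computes their means, and identifies the limit as a first-passage time by quasi-left-continuity. The third inserts two quoted results, the LST of a first-passage time and the generalized Pollaczek--Khinchine (PK) formula.

We keep the first-passage description of \cite{KR2017}, which can be read directly from the service rule, but do not ask what a particle sees when it arrives. Instead, all the lowest class particles of an interval $(0,h]$ are treated as one batch. Placing this batch at time $0$ and at time $h$ gives two bounds on their waiting times (Lemma~\ref{lemma:bounds}). Since these epochs are fixed, independence of increments is enough to take expectations. This one inequality takes the place of the extension of PASTA and of the sequence of stopping times. No L\'evy measure or stochastic integral appears, no process is restarted at a random time, and continuous flow need not be separated from jumps. Freezing the state over a short interval is an old device, found for example in Wolff's proof of PASTA \cite{W1982}. What we add is the pathwise bound on entire waiting times.

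Section~\ref{sec:prelim} proves the two results quoted in \cite{KR2017}, in a few lines each, and Section~\ref{sec:model} proves the theorem. We take for granted only the strong law of large numbers and optional stopping at bounded times, together with the ergodic theorem when the answer is interpreted as a long run average.

\section{Preliminary facts}\label{sec:prelim}

Let $J$ be a right continuous subordinator with $J(0)=0$ and $\rho=\E J(1)<1$, and define $\varphi$ by
\begin{equation*}
\E e^{-\theta(J(t)-t)}=e^{t\varphi(\theta)},\quad \theta,t\ge 0\ .
\end{equation*}
The function $\varphi$ is continuous and convex, with $\varphi(0)=0$ and $\varphi'(0)=1-\rho>0$, so it is an increasing bijection of $[0,\infty)$. Both lemmas of this section are classical. The first has its usual proof by Wald's martingale (see \cite{R1983} and Theorem~3.12 of \cite{book_K2006}).

\begin{lemma}\label{lemma:passage}
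Let $T(v)=\inf\{t\ge 0: v+J(t)\le t\}$, $\alpha>0$ and $\theta=\varphi^{-1}(\alpha)$. Then $\E e^{-\alpha T(v)}\le e^{-\theta v}$ for every real $v$, with equality when $v\ge 0$.
\end{lemma}
\begin{proof}
For $v<0$ the right hand side exceeds one. For $v\ge 0$ put $T=T(v)$ and $Z(t)=v+J(t)-t$. By independence of increments $M(t)=e^{-\theta Z(t)-\alpha t}$ is a martingale, so $\E M(t\wedge T)=e^{-\theta v}$. As $Z$ has no downward jumps, it is non-negative up to time $T$, and $Z(T)=0$ if $T<\infty$. Hence $M(t\wedge T)$ is at most one and tends to $e^{-\alpha T}$ as $t\to\infty$, whether or not $T$ is finite. Bounded convergence completes the proof.
\end{proof}

Next extend $J$ to the whole time axis, with stationary independent increments. The stationary workload of a unit rate server with input $J$ is, as in \cite{L1962},
\begin{equation*}
W(t)=\sup_{u\le t}\big(J(t)-J(u)-(t-u)\big)\ ,
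\end{equation*}
which is finite by the strong law. Note that $W_0=W(0)$ is independent of the input after time $0$. Splitting the supremum at $u=0$ gives, for $t\ge 0$,
\begin{equation}\label{eq:balance}
\begin{split}
W(t)&=W_0+J(t)-t+L(t)\ ,\\
L(t)&=\sup_{0\le u\le t}\big(u-J(u)-W_0\big)^+\ .
\end{split}
\end{equation}
Here $L(t)\in[0,t]$ is the capacity left unused during $(0,t]$. The PK formula is obtained by comparing two nearby epochs, in the manner of Tak\'acs \cite{T1955}.

\begin{lemma}\label{lemma:PK}
$\E e^{-\theta W_0}=\varphi'(0)\theta/\varphi(\theta)$ for every $\theta>0$.
\end{lemma}
\begin{proof}
Since $W(h)-L(h)=W_0+J(h)-h$, and $W(h)$ is distributed like $W_0$,
\begin{equation*}
\big(e^{h\varphi(\theta)}-1\big)\,\E e^{-\theta W_0}=\E\Big[e^{-\theta W(h)}\big(e^{\theta L(h)}-1\big)\Big]\ .
\end{equation*}
If $L(h)>0$, then \eqref{eq:balance} gives $L(h)\le h-W_0$ and so $W(h)\le J(h)$. The variable in square brackets therefore lies between $\theta L(h)(1-\theta J(h))$ and $\theta L(h)e^{\theta h}$. Because $L(h)\le h$ and $\E J(h)=\rho h$, its mean is $\theta\,\E L(h)+O(h^2)$. Dividing by $\theta h$ we get
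\begin{equation*}
\frac{\varphi(\theta)}{\theta}\,\E e^{-\theta W_0}=\lim_{h\downarrow 0}\frac{\E L(h)}{h}\ .
\end{equation*}
Thus the left hand side does not depend on $\theta$, and letting $\theta\downarrow 0$ shows that it equals $\varphi'(0)$.
\end{proof}

\section{AP queue with subordinator input}\label{sec:model}

The inputs of the $N$ classes are independent subordinators $J_1,\ldots,J_N$, indexed by the real line, with
\begin{equation*}
\rho_i=\E J_i(1)\ ,\qquad \eta_i(\theta)=-\log\E e^{-\theta J_i(1)}\ .
\end{equation*}
Work is measured so that the service rate is one, and we assume $\rho_N>0$ and $\rho=\sum_{i=1}^N\rho_i<1$. From now on $W$, $L$ and $\varphi$ refer to the total input $J=\sum_{i=1}^NJ_i$, so that
\begin{equation*}
\varphi(\theta)=\theta-\sum_{i=1}^N\eta_i(\theta)\ .
\end{equation*}

A class $i$ particle that has waited $t$ time units has priority $b_it$, where $b_1>\cdots>b_N>0$. (The inequalities are printed in the opposite direction in the arXiv version of \cite{KR2017}, but there too class $N$ is analysed as the lowest.) Let $K=J-J_N$ be the input of the higher classes, let $a_i=1-b_N/b_i$, and for $s,t\ge0$ put
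\begin{align*}
J_a^s(t)&=\sum_{i=1}^{N-1}\big(J_i(s+a_it)-J_i(s)\big)\ ,\\
T_s(v)&=\inf\{t\ge 0: v+J_a^s(t)\le t\}\ .
\end{align*}
For fixed $s$ the process $J_a^s$ is a subordinator with mean rate less than one. So Lemma~\ref{lemma:passage} applies to $T_s$, with $\varphi$ replaced by
\begin{equation*}
\varphi_a(\theta)=\theta-\sum_{i=1}^{N-1}a_i\eta_i(\theta)\ .
\end{equation*}

\subsection{Particles and steady state}\label{sec:particles}

Label the class $N$ particles that arrive after time $0$ by $x>0$, in the order in which they queue. Particle $x$ arrives at time $s=\inf\{u:J_N(u)\ge x\}$, and $s\le h$ if and only if $x\le J_N(h)$. All the work present at time $s$ is in front of it, except for the rest of its own batch, if there is one. This amounts to
\begin{equation}\label{eq:v}
v(x)=W(s)-\big(J_N(s)-x\big)\ .
\end{equation}
That work stays in front, being at least as old and gaining priority at least as fast. Later class $N$ particles stay behind. A particle of class $i<N$ that arrives at time $s+u$ ranks ahead at time $s+t$ exactly when $b_i(t-u)\ge b_Nt$, that is, when $u\le a_it$, and it then remains ahead. While particle $x$ waits, the server works at unit rate, and only on particles ahead of it. The work left in front of it at time $s+t$ is therefore $v(x)+J_a^s(t)-t$, and it is served once this reaches zero. Its waiting time is thus
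\begin{equation}\label{eq:w}
w(x)=T_s(v(x))\ ,
\end{equation}
which is finite by the strong law.

For a bounded measurable $f\ge0$ let
\begin{equation*}
S_f(t)=\int_0^{J_N(t)}f(w(x))\,dx\ .
\end{equation*}
By \eqref{eq:v} and \eqref{eq:w}, shifting the input by $t$ turns $S_f(h)$ into $S_f(t+h)-S_f(t)$. So $\E S_f(h)$ is additive and non-decreasing in $h$, and hence linear. The steady state waiting time $W_N$ is that of a typical class $N$ particle in the stationary queue:
\begin{equation}\label{eq:steady}
\E f(W_N)=\frac{\E S_f(h)}{\rho_Nh}\quad\text{for every }h>0\ .
\end{equation}
This is the detailed Palm distribution of \cite{M1994}.

It is also the long run average over particles, which is the notion used in \cite{KR2017}. Indeed, the integrable variables $S_f(n+1)-S_f(n)$ are one fixed function of the successive shifts of an i.i.d.\ sequence, namely the pieces of the input over unit intervals. By the ergodic theorem their averages converge to their mean, and since $S_f$ is monotone, $S_f(t)/J_N(t)\to\E f(W_N)$ a.s. The limit is the same for any finite initial workload: $u-J(u)\to\infty$, so by \eqref{eq:balance} two workload processes with the same input coincide from some time on, and then so do the waiting times.

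\subsection{Lowest priority waiting time}\label{sec:main}

The following bounds remove the random arrival time $s$ from \eqref{eq:w}.

\begin{lemma}\label{lemma:bounds}
If $0<x\le J_N(h)$, then
\begin{equation*}
T_0(W_0+x-h)\le w(x)\le T_h\big(W_0+x+K(h)\big)\ .
\end{equation*}
\end{lemma}
\begin{proof}
By \eqref{eq:balance} and \eqref{eq:v},
\begin{equation*}
v(x)+J_a^s(t)=W_0+x-\big(s-L(s)\big)+\sum_{i=1}^{N-1}J_i(s+a_it)\ .
\end{equation*}
Both $s$ and $s-L(s)$ lie in $[0,h]$, and each $J_i$ is non-decreasing. Hence, for all $t\ge0$,
\begin{equation}\label{eq:paths}
\begin{split}
W_0+x-h+J_a^0(t)&\le v(x)+J_a^s(t)\\
&\le W_0+x+K(h)+J_a^h(t)\ .
\end{split}
\end{equation}
The first times at which these three functions are at most $t$ are ordered in the same way.
\end{proof}

Now fix $\alpha>0$, set $\theta=\varphi_a^{-1}(\alpha)$, and let
\begin{equation*}
I(h)=\E\int_0^{J_N(h)}e^{-\theta(W_0+x)}\,dx=\E e^{-\theta W_0}\,\frac{1-e^{-h\eta_N(\theta)}}{\theta}\ .
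\end{equation*}
The process $J_a^0$ is independent of $(W_0,J_N(h))$. Conditioning on this pair, the first bound of Lemma~\ref{lemma:bounds} and the inequality in Lemma~\ref{lemma:passage} give
\begin{equation*}
\E\int_0^{J_N(h)}e^{-\alpha w(x)}\,dx\le e^{\theta h}I(h)\ .
\end{equation*}
Likewise, $W_0$, $J_N(h)$, $K(h)$ and $J_a^h$ are independent. Conditioning on the first three, the second bound of Lemma~\ref{lemma:bounds} and the equality in Lemma~\ref{lemma:passage} give
\begin{equation*}
\E\int_0^{J_N(h)}e^{-\alpha w(x)}\,dx\ge \big(\E e^{-\theta K(h)}\big)\,I(h)\ge e^{-\theta h}I(h)\ ,
\end{equation*}
where the last step is Jensen's inequality with $\E K(h)\le h$. In view of \eqref{eq:steady} we have shown that, for every $h>0$,
\begin{equation}\label{eq:squeeze}
e^{-\theta h}\,\frac{I(h)}{h}\le\rho_N\E e^{-\alpha W_N}\le e^{\theta h}\,\frac{I(h)}{h}\ .
\end{equation}
As $h\downarrow0$ both ends tend to $(\eta_N(\theta)/\theta)\,\E e^{-\theta W_0}$, which by Lemma~\ref{lemma:PK} is $\varphi'(0)\eta_N(\theta)/\varphi(\theta)$. This proves the main result of \cite{KR2017} (Theorem~4 there, and Theorem~2 for $N=2$).

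\begin{theorem}[Kella and Ravner]\label{thm:main}
Let the inputs be independent subordinators with $\rho<1$ and $\rho_N>0$, and let the AP rates be $b_1>\cdots>b_N>0$. Then for every $\alpha>0$,
\begin{equation*}
\E e^{-\alpha W_N}=\frac{\varphi'(0)\,\eta_N\big(\varphi_a^{-1}(\alpha)\big)}{\rho_N\,\varphi\big(\varphi_a^{-1}(\alpha)\big)}\ .
\end{equation*}
\end{theorem}

The proof is not sensitive to the exact convention for when an infinitesimal particle is served. Suppose that $w(x)$ is replaced by a measurable $\tilde w(x)$ such that
\begin{equation}\label{eq:convention}
T_s(v(x)-\varepsilon)\le\tilde w(x)\le T_s(v(x)+\varepsilon)\quad\text{for all }\varepsilon>0\ ,
\end{equation}
chosen by a rule that does not depend on the time origin. Taking $\varepsilon=h$ and using \eqref{eq:paths} only changes the factors in \eqref{eq:squeeze} to $e^{\pm2\theta h}$, so the theorem holds for $\tilde w$ too. In particular it holds for the limit of the overtaking iteration of \cite{KR2017}, given by $\tau_0=v(x)$ and $\tau_{n+1}=v(x)+J_a^s(\tau_n)$. By induction the $\tau_n$ are non-decreasing and at most $w(x)$, which gives the upper bound in \eqref{eq:convention}. They therefore converge, so $v(x)+J_a^s(\tau_n)-\tau_n\to0$, which gives the lower bound.

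\subsection{Joint distribution}\label{sec:joint}

Let $V_N$ be the work that a typical class $N$ particle finds in front of it, the law of $(W_N,V_N)$ being defined by \eqref{eq:steady} with the integrand $f(w(x),v(x))$. At $t=0$, \eqref{eq:paths} says that $v(x)$ lies between the two starting levels in Lemma~\ref{lemma:bounds}. A factor $e^{-\beta v(x)}$ in the integrals therefore just replaces $\theta$ by $\theta+\beta$ in $I(h)$ and in \eqref{eq:squeeze}. Under the assumptions of Theorem~\ref{thm:main} this gives, for $\alpha>0$ and $\beta\ge0$,
\begin{equation*}
\E e^{-\alpha W_N-\beta V_N}=\frac{\varphi'(0)\,\eta_N\big(\varphi_a^{-1}(\alpha)+\beta\big)}{\rho_N\,\varphi\big(\varphi_a^{-1}(\alpha)+\beta\big)}\ ,
\end{equation*}
which appears in \cite{KR2017} for $N=2$. Letting $\alpha\downarrow0$ with $\beta>0$ yields
\begin{equation*}
\E e^{-\beta V_N}=\frac{\eta_N(\beta)}{\rho_N\beta}\,\E e^{-\beta W_0}\ .
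\end{equation*}
So the decomposition of the work in front of a particle, from which \cite{KR2017} starts, is here a by-product.

\section{Concluding remarks}\label{sec:conclusion}

The argument rests on two features of the model. The inputs are monotone, so the overtaking stream can be compared with streams started at fixed epochs. Also, the first-passage LST is exponential in the starting level, so its integral over the particles of $(0,h]$ involves $J_N$ only through $e^{-\theta J_N(h)}$, however these particles are split into flow and batches. That class $N$ is the lowest is used in \eqref{eq:w}: its particles overtake nobody. A particle of a higher class may pass some of the work that it finds, and we make no claim about the waiting times of those classes.

\end{document}
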